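\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\title{Singularly perturbed bilinear control systems:\\
convergence of the value function by a verification argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
We give an elementary proof of the theorem of Kebiri, Neureither and Hartmann on the convergence of the optimal cost of a slow-fast bilinear stochastic system, stopped at a finite horizon or when the slow variable leaves a smooth bounded domain. The assumptions are that the fast drift matrix is Hurwitz and that the reduced Hamilton-Jacobi-Bellman (HJB) equation has a classical solution, continuous up to the boundary. The proof completes a square along a copy of the slow process that is kept slightly inside the domain. It uses It\^o's formula and Gronwall's lemma, and needs no backward equation, Poisson equation or homogenisation theorem. The reduced Hamiltonian is a Gaussian average, as in the original paper; the closed formula given there for this average has to be corrected. Examples show that the original structural assumptions imply neither classical solvability nor convergence of order $1/2$.

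\section{Introduction}

Feedback control of a diffusion is expensive when the state space is large, and more so when the dynamics has widely separated time scales. One would therefore like to remove the fast variables first and optimise afterwards. This has been justified for systems that are linear, at least in the fast variables \cite{Kokotovic,Kabanov}, and in other settings by weak convergence \cite{Kushner} or by viscosity solutions \cite{Evans}. Bilinear slow-fast systems arise, for example, in balanced model reduction \cite{HSZ}.

Kebiri, Neureither and Hartmann \cite[Theorem 3.1]{KNH} state that the value function of a bilinear slow-fast problem with an exit time converges locally uniformly to the solution of a reduced HJB equation. Their argument, modelled on \cite{BH}, represents the value function by a quadratic backward stochastic differential equation (BSDE) \cite{Kobylanski}. It then combines a Poisson equation on the whole fast space \cite{PV}, a functional central limit theorem and a stability estimate for BSDEs.

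Later work concerns neighbouring problems. Guatteri and Tessitore \cite{GT} use ergodic BSDEs for averaging in infinite dimensions. Bardi and Kouhkouh \cite{BK} use viscosity solutions, with a compact control set and an uncontrolled fast equation. Goldys et al.\ \cite{GTYZ} treat linear systems through Riccati equations. The closest result is that of Flandoli et al.\ \cite{FGPT}, who allow unbounded controls acting through the fast variable and work with BSDEs and BMO martingales. Their horizon is fixed, and their control coefficient does not depend on the fast variable. None of these results contains the theorem of \cite{KNH}, and we know of no other proof of it.

Here we prove the theorem by a verification argument that uses only the solution of the \emph{reduced} equation. Controllability and range conditions are not needed, and a terminal cost is allowed. Two points about the statement should be made at once. First, the reduced equation is the one with the averaged nonlinearity \cite[(23), (27)]{KNH}. With the closed formula \cite[(24)--(25)]{KNH} for that average the theorem would be false. Second, classical solvability of the reduced equation is a hypothesis. It does not follow from the other assumptions, although this is asserted in \cite{KNH}.

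The individual devices are known. Completing the square is the standard verification method \cite{FS}. The change of variables that removes the singular drift is the leading term of the classical decoupling transformation \cite{Chang,Kokotovic}; for the Langevin equation see \cite{Nelson}. That controls of bounded energy do not alter the fast equilibrium in the homogenisation regime is familiar from large deviations \cite{DS}, and Gronwall bounds exponential in the control energy appear for bilinear systems in \cite{Redmann}. Averaging by freezing the slow variable is due to Khasminskii \cite{Khasminskii}, and inward translation near a boundary is a device from state-constrained control \cite{Soner}. Our contribution is to combine them through a shifted and periodically restarted slow process. One estimate then gives both bounds on the value, without any bound on derivatives at the boundary.

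\subsection{Set-up and problem statement}

The state is $x=(x_1,x_2)\in\R^{n_s}\times\R^{n_f}$, with $x_1$ slow and $x_2$ fast. Let $T<\infty$, let $D_1\subset\R^{n_s}$ be a bounded open set with smooth boundary, and put $D=D_1\times\R^{n_f}$. For a controlled process $X=(X_1,X_2)$ with $X_t=x\in D$, let
\[
\tau=T\wedge\inf\{s\ge t: X_{1,s}\notin D_1\}\,.
\]
The cost of a control $u$ is
\begin{equation}\label{cost}
J(u;t,x)=\E\left[\int_t^\tau\Big(q_0(X_{1,s})+\tfrac12|u_s|^2\Big)ds+q_1(X_{1,\tau})\right],
\qquad q_i(y)=\tfrac12\,y^\top Q_i\,y\,,
\end{equation}
where $Q_0,Q_1$ are symmetric and positive semidefinite. The problem is to find the limit of the minimal cost as the ratio $\eps$ of the two time scales tends to zero.

\subsection{Outline}

Section \ref{sec:sys} specifies the dynamics. Section \ref{sec:red} introduces the reduced equation, states the theorem and explains the idea. Section \ref{sec:ex} gives three examples that delimit the statement and are not used in the proof. Section \ref{sec:out} concludes. The complete proof is in the Appendix.

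\section{Slow-fast bilinear control systems}\label{sec:sys}

Let $W$ be a Brownian motion in $\R^m$ with augmented filtration $(\mathcal F_s)$. A control is admissible if it is $\R^k$-valued and progressively measurable, with $\E\int_t^T|u_s|^2ds<\infty$. For $0<\eps\le1$ the dynamics is
\begin{equation}\label{sde}
dX_s=\big(AX_s+b(X_s)u_s\big)ds+C\,dW_s\,,\qquad X_t=x\,,
\end{equation}
where
\[
A=\begin{pmatrix}A_{11}&\eps^{-1/2}A_{12}\\ \eps^{-1/2}A_{21}&\eps^{-1}A_{22}\end{pmatrix},\qquad
b(x)=\begin{pmatrix}b_1(x)\\ \eps^{-1/2}b_2(x)\end{pmatrix},\qquad
C=\begin{pmatrix}C_1\\ \eps^{-1/2}C_2\end{pmatrix}.
\]
The matrices $A_{ij},C_i$ and the affine matrix-valued maps $b_i$ do not depend on $\eps$. The bilinear systems of \cite{KNH} have $k=1$ and $b_i(x)=N_{i1}x_1+N_{i2}x_2+B_i$. For a given control, (\ref{sde}) is a linear equation whose coefficients are integrable in time, so it has a unique solution on $[t,T]$. The value function is
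\begin{equation}\label{value}
V^\eps(t,x)=\inf_u J(u;t,x)\,.
\end{equation}
It is nonnegative, and the choice $u=0$ bounds it uniformly in $\eps,t,x$.

\subsection{From stochastic control to dynamic programming}\label{sec:dp}

With $L^\eps=\frac12CC^\top\colon\nabla^2+(Ax)\cdot\nabla$, the HJB equation is
\begin{equation}\label{hjb}
-\partial_tU=L^\eps U+q_0-\tfrac12|b^\top\nabla U|^2\,,\qquad U=q_1\ \text{ if $t=T$ or $x\in\partial D$}\,.
\end{equation}
We call a solution \emph{classical} if it lies in $C^{1,2}([0,T)\times D)\cap C([0,T]\times\bar D)$, and likewise for equations on $D_1$.

In \cite{KNH}, $V^\eps$ denotes both (\ref{value}) and the classical solution of (\ref{hjb}). We recall why a bounded classical solution $U$ equals (\ref{value}). Let $\tau_j$ be the exit times of $(s,X_s)$ from compact sets exhausting $[0,T)\times D$. It\^o's formula gives
\[
\E\left[\int_t^{\tau_j}\big(q_0+\tfrac12|u|^2\big)ds+U(\tau_j,X_{\tau_j})\right]
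=U(t,x)+\frac12\,\E\int_t^{\tau_j}|u+b^\top\nabla U|^2ds\,.
\]
Letting $j\to\infty$ yields $J\ge U$. For the locally Lipschitz feedback $u=-b^\top\nabla U$, the identity bounds $\E\int_t^{\tau_j}|u|^2ds$ uniformly in $j$. This feedback, continued by zero after $\lim\tau_j$, is therefore admissible. Hence $X$ does not explode, $\lim\tau_j=\tau$, and $J=U$. From now on we work with (\ref{value}) and use no regularity of $V^\eps$.

\section{Model reduction}\label{sec:red}

Suppose that $A_{22}$ is Hurwitz, i.e.\ its eigenvalues have negative real parts. Put
\[
K=A_{12}A_{22}^{-1},\qquad \bar A=A_{11}-KA_{21},\qquad \bar b=b_1-Kb_2,\qquad \bar C=C_1-KC_2\,.
\]
Subtracting $\sqrt\eps K$ times the fast equation from the slow one cancels the singular drift:
\begin{equation}\label{cancel}
d\big(X_{1,s}-\sqrt\eps\,KX_{2,s}\big)=\big(\bar AX_{1,s}+\bar b(X_s)u_s\big)ds+\bar C\,dW_s\,.
\end{equation}
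We shall compare $X_2$ with the uncontrolled Ornstein-Uhlenbeck process
\begin{equation}\label{ou}
d\xi_s=\eps^{-1}A_{22}\xi_s\,ds+\eps^{-1/2}C_2\,dW_s\,,\qquad \xi_t=0\,.
\end{equation}
Its invariant law is $\pi=\mathcal N(0,\Sigma)$, where $A_{22}\Sigma+\Sigma A_{22}^\top=-C_2C_2^\top$. Each $\xi_s$ is centred Gaussian with covariance at most $\Sigma$, so its moments are bounded uniformly in $s$ and $\eps$.

With $\bar L=\frac12\bar C\bar C^\top\colon\nabla^2+(\bar Ay)\cdot\nabla$, the reduced equation for $V=V(t,y)$ on $[0,T)\times D_1$ is
\begin{equation}\label{rhjb}
\begin{gathered}
-\partial_tV=\bar LV+q_0-\frac12\int\big|\bar b(y,x_2)^\top\nabla V\big|^2\,\pi(dx_2)\,,\\
V=q_1\ \text{ if $t=T$ or $y\in\partial D_1$}\,.
\end{gathered}
\end{equation}
To compare with \cite{KNH}, suppose as there that ${\rm range}\,b(x)\subset{\rm range}\,C$. Then $b=C\beta$, where $\beta=C^\sharp b$ is independent of $\eps$ and $C^\sharp$ is the pseudoinverse. The BSDE driver in \cite{KNH} is $f(x,z)=q_0(x_1)-\frac12|\beta(x)^\top z|^2$, $z\in\R^m$. Since $\bar b=\bar C\beta$, the last two terms of the equation in (\ref{rhjb}) are the $\pi$-average of $f$ at $z=\bar C^\top\nabla V$. This is \cite[(23), (27)]{KNH}. (The vector $\bar C^\top\nabla V$ already has $m$ components, so the zero padding written there is not needed.)

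\subsection*{Interpretation as a reduced control problem}

For $k=1$, write $\bar b(x)=\bar N_1x_1+\bar N_2x_2+\bar B$. The integral in (\ref{rhjb}) equals
\begin{equation}\label{closed}
\big|(\bar N_1y+\bar B)^\top\nabla V\big|^2+\big|\Sigma^{1/2}\bar N_2^\top\nabla V\big|^2\,.
\end{equation}
This formula replaces \cite[(24)--(25)]{KNH}. It shows that (\ref{rhjb}) is the HJB equation of
\[
d\bar X_s=\big(\bar A\bar X_s+(\bar N_1\bar X_s+\bar B)v_s+\bar N_2\Sigma^{1/2}v'_s\big)ds+\bar C\,dW_s
\]
with running cost $q_0+\frac12|v|^2+\frac12|v'|^2$ and terminal cost $q_1$. The additional control $v'\in\R^{n_f}$ reflects that $u$ may oscillate in step with the fast variable.

\subsection{Convergence of the optimal cost}

Condition LQ of \cite{KNH} consists of the following requirements:
\begin{enumerate}
\item controllability of $(A,C)$, and the range condition above;
\item the Hurwitz property of $A_{22}$, and controllability of $(A_{22},C_2)$;
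\item continuity and quadratic growth of the driver;
\item a bounded terminal cost, taken there to be zero.
\end{enumerate}
Of these we assume only the Hurwitz property.

\begin{Theorem}\label{thm}
Let $A_{22}$ be Hurwitz, and let $V\in C^{1,2}([0,T)\times D_1)\cap C([0,T]\times\bar D_1)$ solve (\ref{rhjb}). Let $V^\eps$ be the value function (\ref{value}), or a bounded classical solution of (\ref{hjb}). Then
\[
V^\eps(t,x)-V(t,x_1)\to0\qquad(\eps\to0)\,,
\]
uniformly on compact subsets of $[0,T]\times D$. More generally, the convergence is uniform over $t\in[0,T]$, $x_1\in D_1$ and $|x_2|\le r_\eps$, whenever $\sqrt\eps\,r_\eps\to0$.
\end{Theorem}

Appendix \ref{sec:proof} contains the proof. The next subsection is only a guide to it.

\subsection{Formal derivation of the limit}

A control of bounded energy can hardly move $X_2$ away from $\xi$. By (\ref{cancel}), $X_1$ is then close to a solution of
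\begin{equation}\label{Y}
dY_s=\big(\bar AY_s+\bar b(Y_s,\xi_s)u_s\big)ds+\bar C\,dW_s\,.
\end{equation}
Put $w=\bar b(Y,\xi)^\top\nabla V(s,Y)$, and let $\langle|w|^2\rangle$ be the average of $|w|^2$ over $\xi\sim\pi$ with $(s,Y)$ fixed. As long as $(s,Y_s)\in[0,T)\times D_1$, It\^o's formula and (\ref{rhjb}) give the exact identity
\begin{equation}\label{square}
dV(s,Y_s)+\big(q_0(Y_s)+\tfrac12|u|^2\big)ds
=\tfrac12|u+w|^2ds-\tfrac12\big(|w|^2-\langle|w|^2\rangle\big)ds+\nabla V\cdot\bar C\,dW_s\,.
\end{equation}
The middle term on the right averages out. So every control should cost at least $V$ in the limit, with equality for $u=-w$.

The obstacle is that $Y$ may reach $\partial D_1$, where the derivatives of $V$ need not be bounded. We therefore restart $Y$ at time intervals $h$, each time at the current position of $X_1$ pushed inwards by a distance $\delta$. With high probability this keeps $Y$ in a compact subset of $D_1$ until $X_1$ exits. If $\delta$ is small enough, the restarts cost almost nothing, because $V$ is uniformly continuous.

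\section{Examples}\label{sec:ex}

All three examples satisfy Condition LQ, with $Q_0=I$ and $Q_1=0$.

\subsection{The reduced coefficients}

The Langevin system of \cite[Section 4.2]{KNH} has $A_{11}=0$, $A_{12}=-A_{21}=I$, $A_{22}=-\frac12I$, $b_1=C_1=0$ and $b_2=C_2=I$. Thus $\bar A=-2I$ and $\bar b=\bar C=2I$, which are the coefficients used in the computations there. Equation (\ref{rhjb}) reads
\[
-\partial_tV=\bar LV+q_0-2|\nabla V|^2\,.
\]
It has a classical solution, since the equation for $e^{-V}$ is linear and uniformly parabolic. By Theorem \ref{thm}, this solution is the limit of $V^\eps$.

Formulas \cite[(24)--(25)]{KNH} would instead replace $-2|\nabla V|^2$ by a constant. If $V$ solved that equation too, $|\nabla V|$ would be constant. But $V(t,\cdot)$ vanishes on $\partial D_1$ and so has an interior critical point. This would force $V=0$, contradicting $q_0\ne0$. The correction (\ref{closed}) is therefore necessary.

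\subsection{Classical solvability}

Take scalar blocks $A_{11}=C_1=C_2=1$, $A_{12}=A_{22}=-1$, $A_{21}=0$, with $b=0$ and $D_1=(-1,1)$. Then $\det(C|AC)=-\eps^{-1/2}\neq0$, so $(A,C)$ is controllable. However, $\bar A=1$ and $\bar C=0$. Integration along characteristics shows that the only candidate for a classical solution of (\ref{rhjb}) is
\[
V(t,y)=\tfrac14\big(\min\{1,y^2e^{2(T-t)}\}-y^2\big)\,,
\]
which is not differentiable. So the existence of a classical solution has to be assumed.

\subsection{The order of convergence}

Theorem 3.1 of \cite{KNH} states no rate, but Lemma A.2 there asserts an error $O(\sqrt\eps)$. This can fail even when $V$ is classical, because excursions of the fast variable cause early exits. Take $T=1$, $b=0$ and
\[
A_{11}=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad A_{12}=\begin{pmatrix}0\\-1\end{pmatrix},\quad
A_{21}=0,\quad A_{22}=-1,\quad C_1=I,\quad C_2=(0\ \ 1)\,.
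\]
For $x_2=0$ we have $X_2=\xi$ and $X_1=\bar X+(0,\sqrt\eps\,\xi)$, where $\bar X=(v,z)$ solves $dv=dW^1$, $dz=v\,ds$. The systems for $\bar X$ and $\xi$ are controllable and driven by independent noises, and ${\rm Var}\,\xi_s\le\frac12$. Let $g\ge0$ be smooth and convex with zero set $[-1,1]$, and put
\[
D_1=\{F<0\}\,,\qquad F(v,z)=g(v-2z)+z^2-1\,.
\]

\emph{A classical solution exists.} At boundary points with $\partial_vF=0$ we have $\bar LF=2vz\ge2$. Hence, for large $\lambda$ and small $a>0$, the function $\bar Le^{\lambda F}=\lambda e^{\lambda F}(\bar LF+\frac\lambda2|\partial_vF|^2)$ has a positive lower bound on $\{|F|\le a\}$. Start $\bar X$ where $|F|\le\alpha\le a/2$. Dynkin's formula for $e^{\lambda F}$ bounds by $c\alpha$ both the mean exit time from $\{-a<F<\alpha\}$ and the probability of leaving through $\{F=-a\}$. So the hitting time $S_\alpha$ of $\{F\ge\alpha\}$ satisfies
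\begin{equation}\label{hit}
\E[S_\alpha\wedge1]\le c\alpha\,,
\end{equation}
a bound that is trivial for $\alpha>a/2$. Let $\tau_0$ be the exit time of $\bar X$ from $D_1$, capped at $1$, and let $V=\E\int_t^{\tau_0}q_0(\bar X_s)ds$. By (\ref{hit}), $0\le V\le c\min\{|F|,1-t\}$, so $V$ attains its boundary values continuously. By the Markov property, $V$ solves (\ref{rhjb}) in the sense of distributions (cf.\ \cite{FH}). The fields $\partial_v$, $\partial_t+v\partial_z$ and their bracket span $\R^3$. By H\"ormander's theorem \cite{Hormander}, distributional solutions are therefore smooth in the interior, and $V$ is classical.

\emph{Late exits contribute $O(\sqrt\eps)$.} Start at $t=0$ from $x_1=(2,0.9)$, $x_2=0$. For $j\ge1$, let $\tau_j$ be the first time that ${\rm dist}(\bar X,D_1)\ge j\sqrt\eps$, capped at $1$. By (\ref{hit}), $\E[\tau_j-\tau_0]\le cj\sqrt\eps$. If $\tau>\tau_j$, then $|\xi_{\tau_j}|\ge j$, and given $\bar X$ this has probability at most $2e^{-j^2}$. Thus
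\[
\E(\tau-\tau_0)^+\le\sum_{j\ge0}2e^{-j^2}\,\E[\tau_{j+1}-\tau_j]\le c\sqrt\eps\,.
\]
Since also $\E|X_{1,s}-\bar X_s|\le\sqrt\eps$, we obtain
\[
V(0,x_1)-V^\eps(0,x)\ge\E\int_{\tau\wedge\tau_0}^{\tau_0}q_0(\bar X_s)\,ds-c\sqrt\eps\,.
\]

\emph{Early exits contribute more.} The event $\Gamma=\{\tau_0<1,\ z_{\tau_0}=1\}$ has positive probability, since it occurs if $|v_s-2|\le\frac12$ on $[0,0.1]$. On $\Gamma$ we have $q_0(\bar X_{\tau_0})\ge1$. Fix $\kappa>0$. On $\Gamma$, for small $\eps$, we have $z_s\ge1-c\kappa\sqrt\eps$ throughout $[\tau_0-2\kappa\sqrt\eps,\tau_0-\kappa\sqrt\eps]$. This interval is independent of $\xi$, and its length on the fast time scale is $\kappa/\sqrt\eps\to\infty$. By recurrence, $\xi$ exceeds $c\kappa$ in it with probability tending to one, which forces $\tau\le\tau_0-\kappa\sqrt\eps$. Fatou's lemma gives
\[
\liminf_{\eps\to0}\ \eps^{-1/2}\big(V(0,x_1)-V^\eps(0,x)\big)\ge\kappa\,\Prob(\Gamma)-c\,.
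\]
As $\kappa$ is arbitrary, the error is not $O(\sqrt\eps)$.

\subsection{Discussion}

Each of the main tools of \cite{KNH} is replaced here by a direct computation. The identity (\ref{cancel}) and a Gronwall estimate replace the functional central limit theorem. The first two conditional moments of $\xi$ replace the Poisson equation. The square in (\ref{square}) replaces the existence and stability theory of quadratic BSDEs.

The argument in \cite{KNH} also uses that the centred driver is bounded in $x_2$ and that $\nabla V$ is bounded on $\bar D_1$. The former fails in general when $\bar b$ depends on $x_2$. The proof below needs neither bound.

\section{Conclusions and outlook}\label{sec:out}

If $A_{22}$ is Hurwitz and the reduced HJB equation has a classical solution, convergence of the value function follows from a single approximate verification identity, (\ref{key}) below. Its proof also constructs nearly optimal controls from the reduced solution. We have not treated reduced equations that have only viscosity solutions. Nor have we determined which nondegeneracy assumptions on $\bar C$ give convergence of order $1/2$.

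\appendix

\section{Proofs and auxiliary lemmas}

By Section \ref{sec:dp}, we may take $V^\eps$ to be the value function. It suffices to prove $V^\eps(t,x)-V(t,x_1)\to0$ along any sequence $\eps\to0$, with initial data $(t,x)\in[0,T]\times D$ that depend on $\eps$ and satisfy $\sqrt\eps\,x_2\to0$.

For each $\eps$, let $u$ be an admissible control with cost $J=J(u;t,x)$, and \emph{assume that $J$ is bounded along the sequence}. Write $\|\cdot\|_p$ for the pathwise norm of $L^p(t,\tau)$. Since $\E\|u\|_2^2\le2J$, the norm $\|u\|_2$ is bounded in probability. Constants $c$ may change from line to line. They do not depend on $\eps,t,x,u$, on the bound for $J$, or on the parameters $h,\delta$ below.

\subsection{Two lemmas on the fast process}

\begin{Lemma}\label{lem:fast}
We have $\ \sqrt\eps\,\sup_{t\le s\le\tau}|X_{2,s}|+\|X_2-\xi\|_2\to0$ in probability.
\end{Lemma}

\begin{proof}
On any interval of length at most $\eps$, equation (\ref{ou}), the moment bounds for $\xi_s$ and Doob's inequality give $\E\sup|\xi|^4\le c$. Summing over intervals, $\xi^*=\sup_{[t,T]}|\xi|$ satisfies $\E(\xi^*)^4\le c/\eps$. Hence $\sqrt\eps\,\xi^*\to0$ in probability.

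The noise cancels in $\Delta=X_2-\xi$:
\[
\eps\dot\Delta=A_{22}\Delta+\sqrt\eps\,\rho\,,\qquad \rho=A_{21}X_1+b_2(X)u\,,\qquad\Delta_t=x_2\,.
\]
Up to time $\tau$ the process $X_1$ is bounded, so $|\rho|\le c(1+|u|)(1+\xi^*+|\Delta|)$. Let $S$ be the positive definite solution of $A_{22}^\top S+SA_{22}=-2I$, and set
\[
G_s=\eps\,\Delta_s^\top S\Delta_s+\int_t^s|\Delta_r|^2dr+\eps(1+\xi^*)^2\,.
\]
For almost every $s\le\tau$,
\[
\dot G=-|\Delta|^2+2\sqrt\eps\,\Delta^\top S\rho\le\eps|S\rho|^2\le c(1+|u|^2)\,G\,.
\]
By Gronwall's lemma, $\sup_{[t,\tau]}G\le G_t\exp\big(c(T+\|u\|_2^2)\big)$. Here $G_t\to0$ in probability, and the exponential is bounded in probability. The claim follows.
\end{proof}

Every quadratic polynomial with $\pi$-mean zero is a linear function of $p(z)=(z,\,zz^\top-\Sigma)$. So the next lemma covers all the averaging that we need. Put $\eta=\sqrt\eps$.

\begin{Lemma}\label{lem:av}
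Let $H=H^\eps$ be progressively measurable, bounded uniformly in $\eps$, and zero before time $t$. If $\E\int_t^T|H_s-H_{s-\eta}|^2ds\to0$, then $\E\int_t^TH_s\cdot p(\xi_s)\,ds\to0$.
\end{Lemma}

\begin{proof}
By the Cauchy-Schwarz inequality we may replace $H_s$ by $H_{s-\eta}$. Let $M=e^{A_{22}\eta/\eps}$, which tends to zero. For $r=s-\eta\ge t$, the law of $\xi_s$ given $\mathcal F_r$ is $\mathcal N(M\xi_r,\Sigma-M\Sigma M^\top)$. Therefore
\[
\E[p(\xi_s)\,|\,\mathcal F_r]=\big(M\xi_r,\ M(\xi_r\xi_r^\top-\Sigma)M^\top\big)\,,
\]
which tends to zero in $L^1$, uniformly in $s$. Since $H_r$ is bounded and $\mathcal F_r$-measurable, the claim follows.
\end{proof}

\subsection{Proof of the convergence theorem}\label{sec:proof}

\emph{Step 1: the shifted process.}
Let $\omega$ be the modulus of continuity of $V$ on $[0,T]\times\bar D_1$. Fix a small $h>0$, and choose $0<\delta\le h$ with $\omega(\delta)\le h^2$. Below, $o(1)$ refers to $\eps\to0$ with $h$ and $\delta$ fixed.

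Let $d$ be the signed distance to $\partial D_1$, positive inside. Let $\nu=\chi\nabla d$, where $0\le\chi\le1$ is a smooth cutoff that equals one near $\partial D_1$ and has compact support in the region where $d$ is smooth. Then $\nu$ is Lipschitz and $|\nu|\le1$. For small $h$, the map $\phi(y)=y+\delta\nu(y)$ satisfies
\[
d(\phi(y))\ge\delta\qquad\text{for all }y\in\bar D_1\,.
\]
Indeed, $d(\phi(y))=d(y)+\delta$ near the boundary, and $d(y)\ge2\delta$ elsewhere.

Let $t=t_0<\dots<t_\ell$ consist of $t$ and those points $T-h,T-2h,\dots$ that exceed $t$. They divide $[t,T]$ into at most $T/h+1$ \emph{cells} $[t_j,t_{j+1})$ and $[t_\ell,T]$, each of length at most $h$. On each cell let $Y$ solve the linear equation (\ref{Y}), started from $Y_{t_j}=\phi(X_{1,t_j})$. Define the stopping times
\[
\sigma=\tau\wedge\inf\{s\ge t:|Y_s-\phi(X_{1,s})|\ge\delta/2\}\,,\qquad\theta=\sigma\wedge t_\ell\,.
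\]
The difference $Y-\phi(X_1)$ is continuous on each cell and vanishes at each $t_j$. Its norm is thus at most $\delta/2$ on $[t,\sigma]$, and equals $\delta/2$ at $\sigma$ if $\sigma<\tau$. Consequently, on $[t,\sigma]$,
\begin{equation}\label{inside}
d(Y_s)\ge\delta/2\,,\qquad|Y_s-X_{1,s}|\le2\delta\,,\qquad\text{the jumps of $Y$ are at most $\delta/2$}\,.
\end{equation}
In particular, for $t\le s<\theta$ the point $(s,Y_s)$ lies in the compact set $\mathcal K=[0,T-h]\times\{d\ge\delta/2\}$, on which $\partial_tV$, $\nabla V$ and $\nabla^2V$ are continuous.

\medskip\noindent
\emph{Step 2: $\sigma=\tau$ with high probability.}
Let $[W]$ be the $\frac14$-H\"older seminorm of $W$ on $[0,T]$, which is integrable. Put
\[
\Lambda=\big\|1+|u|\big\|_2\,\big\|1+|\xi|\big\|_4+[W]\,,\qquad\text{so that}\qquad\E\Lambda\le c(1+J)\,.
\]
H\"older's inequality gives $\int_r^s(1+|u|)(1+|\xi|)\le\Lambda(s-r)^{1/4}$ for $t\le r\le s\le\tau$. Hence, by (\ref{Y}),
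\begin{equation}\label{holder}
|Y_s-Y_r|\le c\Lambda(s-r)^{1/4}\qquad\text{if $r\le s\le\sigma$ lie in one cell}\,.
\end{equation}
Let $s\le\sigma$ lie in the cell that starts at $t_j$. Subtracting (\ref{cancel}) from (\ref{Y}), we find
\begin{align*}
Y_s-\phi(X_{1,s})={}&\int_{t_j}^s\Big[\bar A(Y-X_1)+\big(\bar b(Y,\xi)-\bar b(X_1,X_2)\big)u\Big]dr\\
&-\sqrt\eps\,K(X_{2,s}-X_{2,t_j})-\delta\big(\nu(X_{1,s})-\nu(X_{1,t_j})\big)\,.
\end{align*}
By (\ref{inside}) and (\ref{holder}), $|X_{1,s}-X_{1,t_j}|\le c\Lambda h^{1/4}+4\delta$. Since $\bar b$ and $\nu$ are Lipschitz, it follows that
\begin{equation}\label{track}
|Y_s-\phi(X_{1,s})|\le c\,\delta\,(\Lambda h^{1/4}+h)+R\,,\qquad
R=c\Big(\|u\|_2\|X_2-\xi\|_2+\sqrt\eps\sup_{[t,\tau]}|X_2|\Big)\,.
\end{equation}
Lemma \ref{lem:fast} shows that $R\to0$ in probability. By Markov's inequality, the event $\Omega_0=\{\Lambda\le h^{-1/8},\ R\le\delta/4\}$ satisfies
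\begin{equation}\label{bad}
\Prob(\Omega_0^c)\le ch^{1/8}(1+J)+o(1)\,.
\end{equation}
If $h$ is below a threshold depending only on the data, the bound in (\ref{track}) is less than $\delta/2$ on $\Omega_0$. So $\sigma=\tau$ there. Then $\theta$ and $\tau$ lie in one cell, and (\ref{inside}) and (\ref{holder}) give
\begin{equation}\label{good}
|\tau-\theta|+|X_{1,\tau}-Y_\theta|\le ch^{1/8}\qquad\text{on }\Omega_0\,.
\end{equation}

\medskip\noindent
\emph{Step 3: completing the square.}
There is a continuous function $\Phi$ on $\mathcal K$ such that
\[
|\bar b(y,z)^\top\nabla V(s,y)|^2-\int|\bar b(y,x_2)^\top\nabla V(s,y)|^2\,\pi(dx_2)=\Phi(s,y)\cdot p(z)\,.
\]
For $t\le s<\theta$ put
\[
w_s=\bar b(Y_s,\xi_s)^\top\nabla V(s,Y_s)\,,\qquad H_s=\Phi(s,Y_s)\,,
\]
and let both vanish at all other times. Integrate (\ref{square}) over each cell, up to time $\theta$, and sum. The stochastic integral has a bounded integrand and so has mean zero. The initial shift and the jumps of $Y$ change $V$ by at most $(T/h+1)\,\omega(\delta)\le ch$ in total. Thus, up to an error of at most $ch$,
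\begin{equation}\label{ito}
\E\left[\int_t^\theta q_0(Y_s)ds+\tfrac12\|u\|_2^2+V(\theta,Y_\theta)\right]
=V(t,x_1)+\tfrac12\E\|u+w\|_2^2-\tfrac12\E\int_t^TH_s\cdot p(\xi_s)\,ds\,.
\end{equation}
Here $\frac12\E\int_\theta^\tau|u|^2ds$ has been added to both sides.

The last term tends to zero by Lemma \ref{lem:av}. To check its hypothesis, discard those $s$ for which $(s-\eta,s]$ contains $\theta$ or some $t_j$. They have measure at most $(T/h+2)\eta$. For every other $s$, either $H_s=H_{s-\eta}=0$, or $s-\eta$ and $s$ lie in one cell before $\theta$. In the second case (\ref{holder}) bounds $|Y_s-Y_{s-\eta}|$ by $c\Lambda\eta^{1/4}$, which tends to zero in probability. As $\Phi$ is bounded and uniformly continuous, the hypothesis follows by bounded convergence.

Now compare the left side of (\ref{ito}) with $J$. The control costs agree, and $q_1(X_{1,\tau})=V(\tau,X_{1,\tau})$ by the boundary condition. By (\ref{inside}) and (\ref{good}), the remaining terms differ by at most $ch^{1/8}+\omega(ch^{1/8})$ on $\Omega_0$. Off $\Omega_0$ they differ by at most $c$. With (\ref{bad}) we obtain
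\begin{equation}\label{key}
\Big|J-V(t,x_1)-\tfrac12\E\|u+w\|_2^2\Big|\le\gamma(h)(1+J)+o(1)\,,
\end{equation}
where $\gamma(h)=ch^{1/8}+\omega(ch^{1/8})$ does not depend on the controls and tends to zero with $h$.

\medskip\noindent
\emph{Step 4: the two bounds.}
First choose controls with $J\le V^\eps(t,x)+\eps$. Then $J\le c$, and dropping the square in (\ref{key}) gives
\[
V^\eps(t,x)\ge V(t,x_1)-c\gamma(h)-o(1)\,.
\]

Next choose $u=-w$. This control is constructed cell by cell, as follows. Insert the feedback $u=-\bar b(Y,\xi)^\top\nabla V(s,Y)$ in (\ref{Y}) and (\ref{sde}), run both equations until $\theta$, and put $u=0$ afterwards. The equation for $Y$ is locally Lipschitz in $Y$, the point $(s,Y_s)$ stays in $\mathcal K$ before $\theta$, and the equation for $X$ is linear once $u$ is given. So the construction is well defined. Moreover $|u_s|\le c(1+|\xi_s|)\max_{\mathcal K}|\nabla V|$. Hence $u$ is admissible and, for fixed $h$, its cost is bounded in $\eps$. Estimate (\ref{key}) applies and yields
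\[
(1-\gamma(h))J\le V(t,x_1)+\gamma(h)+o(1)\,.
\]
Since $V$ is bounded, for $\gamma(h)\le\frac12$ we conclude that
\[
V^\eps(t,x)\le J\le V(t,x_1)+c\gamma(h)+o(1)\,.
\]
Letting first $\eps\to0$ and then $h\to0$ in the two bounds proves Theorem \ref{thm}.\qed

\begin{thebibliography}{99}

\bibitem{BK} M. Bardi and H. Kouhkouh, \emph{Singular perturbations in stochastic optimal control with unbounded data}, arXiv:2208.00655 (2022).

\bibitem{BH} P. Briand and Y. Hu, \emph{Probabilistic approach to singular perturbations of semilinear and quasilinear parabolic PDEs}, Nonlinear Anal. 35, 815--831 (1999).

\bibitem{Chang} K. W. Chang, \emph{Singular perturbations of a general boundary value problem}, SIAM J. Math. Anal. 3, 520--526 (1972).

\bibitem{DS} P. Dupuis and K. Spiliopoulos, \emph{Large deviations for multiscale diffusion via weak convergence methods}, Stochastic Process. Appl. 122, 1947--1987 (2012).

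\bibitem{Evans} L. C. Evans, \emph{The perturbed test function method for viscosity solutions of nonlinear PDE}, Proc. Roy. Soc. Edinburgh A 111, 359--375 (1989).

\bibitem{FGPT} F. Flandoli, G. Guatteri, U. Pappalettera and G. Tessitore, \emph{On approximations of stochastic optimal control problems with an application to climate equations}, Rend. Lincei Mat. Appl. 36, 35--63 (2025).

\bibitem{FS} W. H. Fleming and H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer (2006).

\bibitem{FH} J. F\"oldes and D. Herzog, \emph{The method of stochastic characteristics for linear second-order hypoelliptic equations}, arXiv:2112.06404 (2021).

\bibitem{GTYZ} B. Goldys, G. Tessitore, J. Yang and Z. Zhou, \emph{Multiscale linear-quadratic stochastic optimal control with multiplicative noise}, arXiv:2011.09238 (2020).

\bibitem{GT} G. Guatteri and G. Tessitore, \emph{Singular limit of BSDEs and optimal control of two scale stochastic systems in infinite dimensional spaces}, arXiv:1803.05908 (2018).

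\bibitem{HSZ} C. Hartmann, B. Sch\"afer-Bung and A. Th\"ons-Zueva, \emph{Balanced averaging of bilinear systems with applications to stochastic control}, SIAM J. Control Optim. 51, 2356--2378 (2013).

\bibitem{Hormander} L. H\"ormander, \emph{Hypoelliptic second order differential equations}, Acta Math. 119, 147--171 (1967).

\bibitem{Kabanov} Y. Kabanov and S. Pergamenshchikov, \emph{Two-Scale Stochastic Systems: Asymptotic Analysis and Control}, Springer (2003).

\bibitem{KNH} O. Kebiri, L. Neureither and C. Hartmann, \emph{Singularly perturbed forward-backward stochastic differential equations: application to the optimal control of bilinear systems}, arXiv:1802.04978 (2018). All numbering and comments refer to the arXiv version.

\bibitem{Khasminskii} R. Z. Khasminskii, \emph{On the principle of averaging the It\^o's stochastic differential equations}, Kybernetika 4, 260--279 (1968).

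\bibitem{Kobylanski} M. Kobylanski, \emph{Backward stochastic differential equations and partial differential equations with quadratic growth}, Ann. Probab. 28, 558--602 (2000).

\bibitem{Kokotovic} P. V. Kokotovi\'c, \emph{Applications of singular perturbation techniques to control problems}, SIAM Rev. 26, 501--550 (1984).

\bibitem{Kushner} H. J. Kushner, \emph{Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}, Birkh\"auser (1990).

\bibitem{Nelson} E. Nelson, \emph{Dynamical Theories of Brownian Motion}, Princeton University Press (1967).

\bibitem{PV} E. Pardoux and A. Yu. Veretennikov, \emph{On the Poisson equation and diffusion approximation 3}, Ann. Probab. 33, 1111--1133 (2005).

\bibitem{Redmann} M. Redmann, \emph{Energy estimates and model order reduction for stochastic bilinear systems}, arXiv:1804.01857 (2018).

\bibitem{Soner} H. M. Soner, \emph{Optimal control with state-space constraint I}, SIAM J. Control Optim. 24, 552--561 (1986).

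\end{thebibliography}
\end{document}
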